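# The Minimal Size of the Random Catalog for $N$-point Correlation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many auxiliary points the edge corrected $N$-point estimators of Szapudi and Szalay need in order to reach the variance they have with an infinite random catalog. For a Poisson process with about $n$ points in a fixed $d$-dimensional window the answer is $n^{d/(d+1)}$, up to a factor of at most $\log n$, for every $N\ge2$. It is attained by $N$ cubic lattices with non-resonant spacings and orientations, which serve binomial data as well. No catalogs, however weighted, have a smaller exponent. For independent copies of one stationary process, such as a glass, the best possible threshold is exactly $n^{2d/(2d+1)}$.

## 1. Introduction

Correlation functions of a point set are usually measured by comparing the data $D$ with an auxiliary catalog $R$ that fills the same window. The standard two-point estimator is that of Landy and Szalay [8]. Szapudi and Szalay [16] extended it to all orders as $\hat w_N=(D-R)^N/R^N$. They proved [17] that for Poisson data of density $\lambda$ its variance is exactly proportional to $\lambda^{-N}$, provided the density $\rho$ of the auxiliary catalog is infinite. A Poisson auxiliary catalog approaches this limit only when $\rho\gg\lambda$. Most of the counting in a galaxy survey is therefore spent on artificial points.

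As is pointed out in [17], the auxiliary process is ours to choose. This raises a question: what is the smallest number of auxiliary points, placed and weighted in any way, with which the ideal variance can be reached?

Several improvements on a single Poisson catalog are known. Splitting it saves time [15, 4], but still requires $\rho\gg\lambda$. Dávila-Kurbán et al. [3] use an independent glass for each factor of the estimator (see also [14]), and Kerscher [6] uses low discrepancy sequences. These authors find large gains numerically for $N=2$. To our knowledge, neither a lower bound nor an optimal construction has been given.

The terms with one auxiliary point are governed by classical results. The mean square error of a normalized count in a ball is $O(\rho^{-1-1/d})$ for a randomly shifted lattice [5], and on average over the balls no point set does better [1, 11]. This suggests the threshold $\rho=\lambda^{d/(d+1)}$. The difficulty lies in the terms with several auxiliary points, since the same few points must then integrate a discontinuous function of several variables. For independent copies of a stationary process these terms force a larger exponent. Our main result is that suitably incommensurate lattices control all of them, at every order.

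The construction uses the random shift and dilation of Krieg and Novak [7] and Ullrich [18], and the classical averaging argument for good lattices [12]. The Frolov lattices of [7, 18] cannot be used directly, because they are not Cartesian products of catalogs. What makes products sufficient is a decomposition of the bin over spanning trees, adapted from the multiscale analysis of Feynman graphs [13].

Section 2 contains the three theorems and their proofs. Section 3 compares the different catalogs and states the limits of the results. Section 4 is a summary.

## 2. Variance of the Edge Corrected Estimators with Finite Auxiliary Catalogs

Fix $d\ge1$ and $N\ge2$. The window $W\subset\mathbb R^d$ is a bounded open set with Lipschitz boundary and volume $v$, and $\mu$ is Lebesgue measure on $W$. The data are either a Poisson process of density $\lambda\ge1$ or a binomial process with $n=\lambda v\ge N$ points. The measure $D^{(p)}$ gives each ordered $p$-tuplet of distinct data points the mass $\lambda^{-p}$ in the first case, and $v^p/[n(n-1)\cdots(n-p+1)]$ in the second.

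We write $\langle\cdot\rangle$ for the ensemble average, $\|\cdot\|$ for the $L^2$ norm, $B(x,r)$ for a closed ball, and $\tilde f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. The relation $X\gg Y$ means $X/Y\to\infty$. Positive constants $c,C$ may depend on the fixed parameters, but not on $\lambda$, $\rho$ or the catalogs. Throughout, $\rho\ge3$ and $h=\rho^{-1/d}$.

A *design of density at most $\rho$* is a list of catalogs $R_1,\dots,R_N$. Each is a finite sum of point masses in $W$ with real weights, and has at most $\rho v$ points on average. The design is independent of $D$, but otherwise arbitrary: the catalogs may be dependent, equal or deterministic. For a symmetric function $\Phi$ on $W^N$ the estimator is

$$\hat w_N=\frac1S\sum_{A\subset\{1,\dots,N\}}(-1)^{|A|}\int\Phi\;dD^{(N-|A|)}\prod_{j\in A}dR_j,\qquad S=\int\Phi\,d\mu^N. \tag{1}$$

The ideal estimator $\hat w_N^\infty$ has every $R_j$ replaced by $\mu$. We measure the cost of a finite design by the *excess*

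$$\Delta(\Phi)=S^2\lambda^N\big\langle(\hat w_N-\hat w_N^\infty)^2\big\rangle .$$

The normalization cancels here, so $\Delta$ also makes sense when $S=0$.

Call a real Borel function $f$ on $\mathbb R^d$ *$L$-regular* if $|f|\le1$, $f$ vanishes outside $B(0,L)$, and $\|f(\cdot+t)-f\|^2\le L|t|$ for all $t$. For large $L$ the indicators of $W$, of balls and of shells are examples. Let $\mathcal K_L$ consist of the functions $\Phi$ obtained by summing

$$F(x_1,\dots,x_N)=\prod_i f_i(x_i)\prod_{i<j}f_{ij}(x_i-x_j) \tag{2}$$

over all permutations of the arguments, where all factors are $L$-regular and the $f_i$ vanish outside $W$. This includes every bin defined by ranges of side lengths. Multipole bins [15] are finite linear combinations of such functions. A family of designs is *efficient* if $\sup_{\Phi\in\mathcal K_L}\Delta(\Phi)\to0$ as $\lambda\to\infty$, for every $L$.

The excess has a simple exact form. For a symmetric $f$ on $W^p$ put

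$$I_p(f)=\sum_i\binom pi(-1)^i\int f\,dD^{(p-i)}d\mu^i .$$

These variables are orthogonal for different $p$. For Poisson data $\langle I_p(f)^2\rangle=p!\,\lambda^{-p}\|f\|^2$; see [17] and [9, Ch. 12]. For binomial data they are Hoeffding components [10, §1.6], and $\langle I_p(f)^2\rangle\le\binom np^{-1}v^p\|f\|^2\le C\lambda^{-p}\|f\|^2$. Define

$$E_j=R_j-\mu,\qquad \Phi_A=\int\Phi\prod_{j\in A}dE_j,\qquad G_k=\sum_{|A|=k}\Phi_A ,$$

so that $G_k$ is a symmetric function of $N-k$ points. Substituting $R_j=\mu+E_j$ in (1) gives

$$S(\hat w_N-\hat w_N^\infty)=\sum_{k=1}^N(-1)^kI_{N-k}(G_k). \tag{3}$$

For Poisson data it follows, with $S_N=\|\Phi\|^2$, that

$$\langle\hat w_N^2\rangle=\frac{N!\,S_N+\Delta(\Phi)}{S^2\lambda^N},\qquad \Delta(\Phi)=\sum_{k=1}^N(N-k)!\,\lambda^k\big\langle\|G_k\|^2\big\rangle. \tag{4}$$

Let $\mathcal F_k$ be the set of products of the form (2) in $k$ points, with $N^2L$-regular factors. Freezing $N-k$ arguments in (2) leaves a member of $\mathcal F_k$. Hence for both kinds of data and all $\Phi\in\mathcal K_L$,

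$$\big\langle\|G_k\|^2\big\rangle\le CV_k,\qquad\Delta(\Phi)\le C\sum_{k=1}^N\lambda^kV_k,\qquad V_k=\sup_{F\in\mathcal F_k,\,|A|=k}\Big\langle\Big|\int F\prod_{j\in A}dE_j\Big|^2\Big\rangle. \tag{5}$$

We now construct the design. Choose independently and uniformly scales $s_j\in[\frac12,1]$, orthogonal matrices $O_j$, and shifts $\theta_j\in[0,1]^d$. Let $R_j$ give the weight $(h/s_j)^d$ to each point in $W$ of the lattice

$$(h/s_j)\,O_j(\mathbb Z^d+\theta_j).$$

Its nonzero reciprocal vectors form the set $\Lambda_j=(s_j/h)O_j\mathbb Z^d\setminus\{0\}$.

Let $T$ be a spanning tree of the complete graph on $\{0,1,\dots,k\}$. For an edge $e\in T$ and $\xi\in(\mathbb R^d)^k$, let $\eta_e$ be the sum of the $\xi_j$ over the vertices $j$ that $e$ separates from $0$. Put

$$H(\xi)=\min_T\prod_{e\in T}\max(1,|\eta_e|),\qquad t_k=\gamma\,h^{-k}(\log\rho)^{-(k-1)/d}.$$

The lattices are *resonant* if $H(\xi)\le t_{|A|}$ for some nonempty $A$ and some $\xi\in\prod_{j\in A}\Lambda_j$. This event involves neither the shifts nor $\Phi$. The *non-resonant design* is obtained by conditioning on its complement.

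**Theorem 1.** *There is a $\gamma=\gamma(d,N)>0$ such that, for all large $\rho$, resonance has probability at most $1/2$. The non-resonant design has density at most $\rho$ and satisfies $\langle\hat w_N\mid D\rangle=\hat w_N^\infty$. For Poisson and binomial data,*

$$\sup_{\Phi\in\mathcal K_L}\Delta(\Phi)\le C\sum_{k=1}^N\lambda^k\left[\frac{(\log\rho)^{k-1}}{\rho^k}\right]^{1+1/d}. \tag{6}$$

*In particular it is efficient whenever $\rho\gg\lambda^{d/(d+1)}(\log\lambda)^{1-1/N}$.*

*Proof.* The main step is a decomposition of the bin. For a tree $T$ and nonnegative integers $l=(l_e)_{e\in T}$, write $|l|=\sum l_e$ and

$$\Omega_T(l)=\{\xi:\ 2^{l_e}\le\max(1,|\eta_e|)<2^{l_e+1}\text{ for all }e\in T\}.$$

For each $T$ these sets partition $(\mathbb R^d)^k$.

**Lemma 1.** *Every $F\in\mathcal F_k$ can be written in $L^2$ as a sum $\sum_TF_T$ over spanning trees, where for all $T$ and $l$*

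$$\int_{\Omega_T(l)}|\tilde F_T|^2\le C\,2^{-|l|}.$$

*Proof.* With $x_0=0$, the function $F$ has one factor $f_e(x_i-x_j)$ for each edge $e=\{i,j\}$ of the complete graph on $\{0,\dots,k\}$. Given a tree $T$, let $y_e$ be the difference of the end points of $e\in T$, oriented away from $0$. The maps $x\mapsto y$ and $\xi\mapsto\eta$ preserve volume, and $\sum\xi_j\cdot x_j=\sum\eta_e\cdot y_e$. Therefore any product of edge functions obeys

$$\Big\|\prod_eg_e\Big\|\le\prod_{e\in T}\|g_e\|\prod_{e\notin T}\sup|g_e|. \tag{7}$$

Take a Schwartz probability density $\varphi$ whose transform is supported in the unit ball. For $m\ge0$ set $f^{(m)}=f*2^{md}\varphi(2^m\cdot)$ and $f^{[m]}=f^{(m)}-f^{(m-1)}$, with $f^{(-1)}=0$. Both functions have their spectrum in $B(0,2^m)$. Regularity and Jensen's inequality give

$$|f^{(m)}|\le1,\qquad\|f-f^{(m)}\|^2\le C2^{-m},\qquad\|f^{[m]}\|^2\le C2^{-m}.$$

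The product $\prod_ef_e^{(M)}$ tends to $F$ in $L^2$ as $M\to\infty$. To see this, replace one factor at a time and apply (7) with a tree containing that edge.

Expand this product as the sum of $\prod_ef_e^{[m_e]}$ over all $0\le m_e\le M$. In each term rank the edges by $m_e$, breaking ties by a fixed numbering, and let $T$ be the maximal spanning tree. It is the unique tree such that every edge $e'\notin T$ ranks below all edges of the path in $T$ that joins the ends of $e'$.

Fix $T$ and $m=(m_e)_{e\in T}$. This condition then restricts each remaining index separately, to a range $0\le m_{e'}\le q_{e'}$. Here $q_{e'}\ge-1$ is independent of $M$, and $q_{e'}\le m_e$ for every $e$ on the path of $e'$. Summing over the remaining indices gives

$$F_{T,m}=\prod_{e\in T}f_e^{[m_e]}\prod_{e'\notin T}f_{e'}^{(q_{e'})},\qquad\|F_{T,m}\|\le C2^{-|m|/2},$$

where the bound comes from (7). Thus $F_T=\sum_mF_{T,m}$ converges in $L^2$, and $F=\sum_TF_T$.

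The argument of each factor is a signed sum of the $y_e$ along its path. Every factor of $F_{T,m}$ that involves $y_e$ therefore has frequencies of size at most $2^{m_e}$. So $\tilde F_{T,m}$ vanishes unless $|\eta_e|\le\binom{k+1}2 2^{m_e}$ for all $e\in T$. On $\Omega_T(l)$ only the terms with $m_e\ge l_e-C$ for all $e$ contribute. Their norms add up to at most $C2^{-|l|/2}$, which proves the lemma.

If $H(\xi)>t$ and $\xi\in\Omega_T(l)$, then $2^{|l|+k}>t$. If $H(\xi)\le t$, then $\xi$ lies in some $\Omega_T(l)$ with $2^{|l|}\le t$, a set of volume at most $C2^{d|l|}$. At most $(p+1)^{k-1}$ indices $l$ have $|l|=p$. Summation gives, for $t\ge2$,

$$\int_{H>t}|\tilde F|^2\le C\,\frac{(\log t)^{k-1}}t,\qquad\operatorname{vol}\{H\le t\}\le C\,t^d(\log t)^{k-1}. \tag{8}$$

Next consider the lattices before conditioning. For $z\in\mathbb Z^d\setminus\{0\}$, the vector $s_jO_jz$ has a uniform direction and a length uniform on $[|z|/2,|z|]$. Its density at $\omega$ is at most $C|\omega|^{-d}$, and vanishes unless $|z|\le2|\omega|$. There are at most $C|\omega|^d$ such $z$. Hence $\Lambda_j$ has an intensity bounded by $Ch^d$. By independence, for $|A|=k$ and any $g\ge0$,

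$$\Big\langle\sum_{\xi\in\prod_{j\in A}\Lambda_j}g(\xi)\Big\rangle\le Ch^{kd}\int g. \tag{9}$$

Let $\gamma\le1$, and let $\rho$ be so large that all $t_k\ge2$. By (8) and (9), resonance has probability at most $C\sum_kh^{kd}t_k^d(\log\rho)^{k-1}\le C\gamma^d$. We fix $\gamma$ so that this is at most $1/2$.

After conditioning, the shifts are still independent and uniform. Averaging over $\theta_j$ turns $R_j$ into $\mu$ and gives $s_j^d\rho v$ points on average. This proves the statements on the density and the mean.

As a function of the shifts, $\int F\prod_{j\in A}dR_j$ is periodic. Its Fourier coefficients are the values of $\tilde F$ on the product of the reciprocal lattices. Replacing $R_j$ by $E_j$ deletes the coefficients with $\xi_j=0$. Parseval's identity gives

$$\Big\langle\Big|\int F\prod_{j\in A}dE_j\Big|^2\Big\rangle_{\rm shifts}=\sum_{\xi\in\prod_{j\in A}\Lambda_j}|\tilde F(\xi)|^2 .$$

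Without resonance, every $\xi$ in this sum has $H(\xi)>t_k$. Conditioning at most doubles the mean of a nonnegative variable, so (9) and (8) yield

$$V_k\le Ch^{kd}\int_{H>t_k}|\tilde F|^2\le Ch^{k(d+1)}(\log\rho)^{(k-1)(1+1/d)}, \tag{10}$$

with a supremum over $F$ understood in the middle term. Together with (5) this is (6). The $k$th term of (6) is a positive power of $\lambda^{d/(d+1)}(\log\rho)^{1-1/k}/\rho$, which tends to zero under the stated condition. ∎

For the lower bounds it is enough to look at one family of ordinary bins. Fix points $z_1,\dots,z_N\in W$ and numbers with $0<a<|z_i-z_j|<b$ for all $i\ne j$. Choose $r_0<a$ so small that the balls $B(z_i,2r_0)$ lie in $W$, and points of different balls are at a distance in $[a,b]$.

For a list $\mathbf x$ of $N-2$ points, let $\chi_{\mathbf x}(y)$ be the indicator that $y$ and the points of $\mathbf x$ lie in $W$ and have all their mutual distances in $[a,b]$. For a radial function $\psi$ put

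$$\Phi[\psi]=\sum_{i<j}\psi(x_i-x_j)\,\chi_{\mathbf x}(x_i)\,\chi_{\mathbf x}(x_j), \tag{11}$$

where in each term $\mathbf x$ lists the other $N-2$ points. For $r\le r_0$, the function $\Phi_r=\Phi[1_{B(0,r)}]$ is the indicator that one side is at most $r$ and all the others lie in $[a,b]$. For $N=2$ it is the bin of Ripley's $K$ function. All $\Phi_r$ belong to one class $\mathcal K_L$, so efficiency forces

$$\bar\Delta=\frac1{r_0}\int_0^{r_0}\Delta(\Phi_r)\,dr\to0 .$$

**Theorem 2.** *For Poisson data and every design of density at most $\rho$,*

$$\bar\Delta\ge c\,\lambda\,\rho^{-1-1/d}.$$

*Thus efficiency requires $\rho\gg\lambda^{d/(d+1)}$.*

*Proof.* We need a version of Beck's bound [1] that is local and allows arbitrary weights. We derive it from the wave equation, in a form that will also serve for Theorem 3.

Let $\kappa$ be a smooth radial probability density supported in the unit ball, and $\kappa_\delta=\delta^{-d}\kappa(\cdot/\delta)$. Let $P_\tau$ be the Fourier multiplier $\cos(2\pi\tau|\xi|)$. It is a contraction of $L^2$. By the classical solution formulas for the wave equation, its convolution kernel is supported in $|x|\le\tau$ and is smooth in $|x|<\tau$.

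**Lemma 2.** *Fix $0<\tau_0\le r_0/5$. For $\delta\le\tau_0/4$ and real $\alpha\in L^2[\tau_0,4\tau_0]$, the function $\psi=\int\alpha(\tau)P_\tau\kappa_\delta\,d\tau$ is smooth and radial. Its radial derivative satisfies*

$$\psi=-\int_0^{r_0}\psi'(r)\,1_{B(0,r)}\,dr,\qquad\int_0^{r_0}\psi'(r)^2dr\le C\delta^{-d-1}\|\alpha\|^2,$$

*with $C$ depending on $\tau_0$.*

*Proof.* The first formula holds because $\psi$ vanishes for $|x|\ge r_0$. For $r\le\tau_0/4$ only the part of the kernels in $|x|\le\tau_0/2$ enters. There they are uniformly smooth, so $|\psi'(r)|\le C\|\alpha\|$.

The integral over $r\ge\tau_0/4$ is at most $C\|\nabla\psi\|^2$. We have

$$\tilde\psi(\omega)=\mathcal A(|\omega|)\,\tilde\kappa(\delta\omega),\qquad\mathcal A(t)=\int\alpha(\tau)\cos(2\pi\tau t)\,d\tau. \tag{12}$$

Since $\tilde\kappa$ is radial and decays rapidly, Plancherel's theorem gives

$$\|\nabla\psi\|^2=C\int_0^\infty t^{d+1}\tilde\kappa(\delta t)^2\mathcal A(t)^2dt\le C\delta^{-d-1}\|\alpha\|^2 .$$

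This proves the lemma.

Put $E=\sum_jE_j$, $g(x,r)=E(B(x,r))$ and $U_i=B(z_i,r_0)$. Take points $x_i\in U_i$ for $i=1,\dots,N$. For the bin $\Phi_r$, the value of $G_1$ at these points with $x_p$ omitted is $\Gamma_p=\sum_{i\ne p}g(x_i,r)$. Moreover $g(x_1,r)=(N-1)^{-1}\sum_p\Gamma_p-\Gamma_1$. Squaring and integrating over $\prod U_i$ gives $\int_{U_1}g^2dx\le C\|G_1\|^2$. By (4),

$$\Big\langle\int_0^{r_0}\!\!\int_{U_1}g^2\,dx\,dr\Big\rangle\le C\bar\Delta/\lambda. \tag{13}$$

Let $\tau_0=r_0/5$ and $u_\tau=(P_\tau\kappa_\delta)*E$. By Lemma 2, $\int\alpha(\tau)u_\tau(x)\,d\tau=-\int\psi'(r)g(x,r)\,dr$ for every $\alpha$. Duality then gives

$$\int_{\tau_0}^{4\tau_0}u_\tau(x)^2d\tau\le C\delta^{-d-1}\int_0^{r_0}g(x,r)^2dr .$$

The identity $1=2\cos^2\vartheta-\cos2\vartheta$ shows that $\kappa_\delta*E=2P_\tau u_\tau-u_{2\tau}$. Let $U=B(z_1,r_0/2)$. For $\tau\le2\tau_0$, the values of $P_\tau u_\tau$ on $U$ depend only on those of $u_\tau$ on $U_1$. Therefore

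$$\|\kappa_\delta*E\|_{L^2(U)}\le2\|u_\tau\|_{L^2(U_1)}+\|u_{2\tau}\|_{L^2(U_1)} .$$

Square this, average over $\tau\in[\tau_0,2\tau_0]$, and use (13). For all $\delta\le r_0/20$ we obtain

$$\Big\langle\int_U(\kappa_\delta*E)^2\Big\rangle\le C\delta^{-d-1}\bar\Delta/\lambda. \tag{14}$$

At a point of $U$ farther than $\delta$ from all auxiliary points, $\kappa_\delta*E=-N$ whatever the weights are. The rest of $U$ has mean volume at most $N\rho v\operatorname{vol}B(0,\delta)$. For $\delta=c_1h$ with a small constant $c_1$ this is at most half the volume of $U$, and so

$$\Big\langle\int_U(\kappa_{c_1h}*E)^2\Big\rangle\ge\tfrac12N^2\operatorname{vol}U. \tag{15}$$

Comparing (14) with (15) proves the theorem. ∎

Only the term $k=1$ of (4) was used. It is orthogonal to all sums over $N-2$ or fewer data points. Theorem 2 therefore holds however the tuplets with two or more auxiliary points are counted. In particular it covers the original estimator of [17], with one catalog and coincident points omitted, and the split estimator of [4].

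Finally we consider the scheme of [3]. Call a design *independent stationary* if the $R_j$ are the restrictions to $W$ of independent copies of one stationary point process with nonnegative weights. We assume that its mean is Lebesgue measure and its second moments are locally finite. Its power spectrum $\sigma$ is a symmetric positive measure [2, Ch. 8], and

$$\Big\langle\Big|\int F\,dE_1\cdots dE_k\Big|^2\Big\rangle=\int|\tilde F|^2d\sigma^k \tag{16}$$

for bounded Borel $F$ vanishing outside $W^k$. (The formula extends from smooth $F$ by mollification, since the autocorrelation of $F$ is continuous.)

**Theorem 3.** *For Poisson data and every independent stationary design of density at most $\rho$,*

$$\bar\Delta\ge c\,\min\big(\lambda,\ \lambda^2\rho^{-2-1/d}\big). \tag{17}$$

*Conversely, suppose that*

$$\sigma(d\xi)\le C_0\,\rho^{-1}\min(1,h|\xi|)\,d\xi \tag{18}$$

*with $C_0$ fixed. Then $\sup_{\mathcal K_L}\Delta\le C\sum_{k=1}^N(\lambda\rho^{-1-1/(2d)})^k$ for Poisson and binomial data. Thus for Poisson data $\rho\gg\lambda^{2d/(2d+1)}$ is necessary for the efficiency of such designs, and under (18) it is sufficient.*

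*Proof.* We begin with the upper bound. For any tree $T$, the vector $\xi_j$ is a signed sum of the $\eta_e$ over the edges at $j$. On $\Omega_T(l)$ this gives $\min(1,h|\xi_j|)\le C\sum_{e\ni j}\min(1,h2^{l_e})$. Multiply over $j=1,\dots,k$ and expand. By (16), (18) and Lemma 1, $V_k$ is at most a bounded number of terms

$$Ch^{kd}\prod_{e\in T}\sum_{l\ge0}2^{-l}\min(1,h2^l)^{p_e},\qquad p_e\in\{0,1,2\},\quad\sum_ep_e=k .$$

The inner sum is at most $Ch^{p_e/2}$ in each of the three cases. Hence $V_k\le Ch^{k(d+1/2)}$, and (5) applies.

For the lower bound define

$$J_\psi(\xi,\xi')=\int\Phi[\psi]\,e^{-2\pi i(\xi\cdot x_1-\xi'\cdot x_2)}\,dx_1\cdots dx_N ,$$

and write $J_r$ when $\psi=1_{B(0,r)}$. The $E_j$ are independent and centered, so the different $\Phi_A$ are uncorrelated. Keep only $A=\{1,2\}$ in (4), and apply the Cauchy–Schwarz inequality in the other $N-2$ points. With (16) this gives

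$$\Delta(\Phi_r)\ge c\lambda^2\iint|J_r(\xi,\xi')|^2\sigma(d\xi)\,\sigma(d\xi'). \tag{19}$$

The next lemma shows that the bins couple nearly equal frequencies.

**Lemma 3.** *There are constants $K\ge1$ and $0<\zeta\le1$ such that*

$$\int_0^{r_0}|J_r(\xi,\xi')|^2dr\ge c|\xi|^{-d-1}\qquad\text{if }|\xi|\ge K,\ |\xi-\xi'|\le\zeta .$$

*Proof.* Apply Lemma 2 with $\delta=1/(6|\xi|)$, and with $\alpha(\tau)=2\tau_0^{-1}\cos(2\pi\tau|\xi|)$ on $[\tau_0,2\tau_0]$ and zero elsewhere. The constant $\tau_0$ is chosen below, and $|\xi|$ is so large that $\delta\le\tau_0/4$.

By (12), $|\tilde\psi|\le2$, and $\tilde\psi$ has Lipschitz constant at most $9\pi\tau_0$. Let $|\xi|\to\infty$ with $\tau_0$ fixed. Then $\tilde\psi(\omega)\to0$ for each fixed $\omega$. On the other hand $\mathcal A(|\xi|)\to1$ and $\tilde\kappa(\delta\xi)\ge\cos(\pi/3)$, so $\liminf\tilde\psi(\xi)\ge1/2$.

The term $(i,j)=(1,2)$ of (11) contributes to $J_\psi$ the amount

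$$\iint\tilde\psi(\xi+\beta)\,\overline{\tilde\chi_{\mathbf x}(\beta)}\,\tilde\chi_{\mathbf x}(\beta+\xi-\xi')\,d\beta\,d\mathbf x .$$

For $N=2$ there is no integral over $\mathbf x$. Let $Z=\int\|\chi_{\mathbf x}\|^2d\mathbf x>0$. Since $W$ is bounded, $\|\tilde\chi_{\mathbf x}(\cdot+\xi-\xi')-\tilde\chi_{\mathbf x}\|\le C|\xi-\xi'|\,\|\chi_{\mathbf x}\|$. The contribution therefore differs from $Z\tilde\psi(\xi)$ by at most

$$\iint\min(4,9\pi\tau_0|\beta|)\,|\tilde\chi_{\mathbf x}(\beta)|^2d\beta\,d\mathbf x+C|\xi-\xi'| .$$

By dominated convergence we can fix $\tau_0$ and $\zeta$ so that this is at most $Z/8$.

Every other term of (11) has $j\ge3$, so the exponential does not involve $x_j$. Integrating over $x_j$ first bounds its contribution by $\int\|\chi_{\mathbf x}\|\,\|\tilde\psi\tilde\chi_{\mathbf x}\|\,d\mathbf x$. This tends to zero as $|\xi|\to\infty$, again by dominated convergence. Hence $|J_\psi|\ge Z/4$ for large $|\xi|$. Since $J_\psi=-\int\psi'(r)J_r\,dr$, the Cauchy–Schwarz inequality and Lemma 2 complete the proof of the lemma.

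Tile $\mathbb R^d$ with cubes $Q$ of diameter $\zeta$ and centers $\xi_Q$. Let $\sum'$ run over the cubes contained in $|\xi|\ge K$; the others lie in $B(0,K+1)$. Both frequencies in (19) are weighted by the same measure, so Lemma 3 gives

$${\sum}'|\xi_Q|^{-d-1}\sigma(Q)^2\le C\bar\Delta/\lambda^2. \tag{20}$$

For an independent stationary design, the left side of (14) equals $N\operatorname{vol}(U)\int\tilde\kappa(\delta\xi)^2\sigma(d\xi)$. Using (14) with a small fixed $\delta$, we find $\sigma(B(0,K+1))\le C\bar\Delta/\lambda$. Now take $\delta=c_1h$. By (15), (20) and the Cauchy–Schwarz inequality,

$$1\le\int\tilde\kappa(\delta\xi)^2\sigma(d\xi)\le C\frac{\bar\Delta}\lambda+C\frac{\bar\Delta^{1/2}}\lambda\Big({\sum}'|\xi_Q|^{d+1}\sup_{\xi\in Q}\tilde\kappa(\delta\xi)^4\Big)^{1/2}.$$

The last sum is at most $Ch^{-2d-1}=C\rho^{2+1/d}$. One of the two terms on the right must be at least $1/2$, which is (17). ∎

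## 3. Discussions

For one Poisson catalog, counted as in [17], $D/\lambda-R/\rho$ is a compensated marked Poisson process. The variance is therefore the ideal one multiplied by $(1+\lambda/\rho)^N$. The first order correction is $N\lambda/\rho$, in agreement with [4] for $N=2$; the coefficient printed in [17] is $1/N$. With about $n$ data points, efficiency sets in at the following catalog sizes.

| Auxiliary catalogs | Threshold | $d=2$ | $d=3$ |
|---|---|---|---|
| Poisson | $n$ | $n$ | $n$ |
| Best independent stationary | $n^{2d/(2d+1)}$ | $n^{4/5}$ | $n^{6/7}$ |
| Best of all, up to $(\log n)^{1-1/N}$ | $n^{d/(d+1)}$ | $n^{2/3}$ | $n^{3/4}$ |

None of these exponents depends on $N$. In the last two rows the catalogs are a vanishing fraction of the data, so the edge correction takes a vanishing fraction of the tuplets to be counted.

Condition (18) holds for stratified sampling, with one uniform point in each cell of a randomly shifted grid of mesh $h$. Its spectral density is $h^d[1-\prod_i\operatorname{sinc}^2(\pi h\xi_i)]$. The condition also holds for a glass whose spectrum is at most a constant times $\rho^{-1}\min(1,h|\xi|)^4$, the shape reported in [3]. By Theorem 3, no further refinement of the glass can improve the exponent. Two catalogs with the same spectrum carry power at the same frequencies, and the bin couples those frequencies.

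The lattices of Theorem 1 satisfy (18) as well, before conditioning. Rejecting the resonant ones is thus the whole difference between the last two rows of the table. The rejected event has probability $O(\gamma^d)$, which can be made as small as we please at the cost of a larger constant in (6). An untested draw is therefore good with high probability.

For $d=3$, Theorem 2 says that the root mean square error due to the catalogs, averaged over the bins $\Phi_r$, cannot fall faster than $\rho^{-2/3}$. Slopes near $\rho^{-0.9}$ were measured for glasses in [3, 14]. They lie between the rates $\rho^{-2/3}$ and $\rho^{-7/6}$ of the terms $k=1$ and $k=2$. At least for Poisson data, they cannot persist as $\rho\to\infty$.

The bound (10) does not involve the data, and this has two further consequences. First, the count $R_1\cdots R_N$ equals $S+\sum_k\int G_k\,d\mu^{N-k}$, which tends to $S$ in mean square. It may replace $S\neq0$ in (1) without changing any limit law of $\lambda^{N/2}\hat w_N$. Second, consider correlated data whose factorial moment measures of order $p\le2N$ are at most $C\lambda^p\mu^p$. Expanding the square gives $\langle I_p(f)^2\rangle\le C\|f\|^2$. By (3) and (10), the non-resonant design then adds no bias and a variance of $O(\rho^{-1-1/d})$.

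The results have several limits. The exponent $d/(d+1)$ is exact, but we have not closed the logarithmic gap between Theorems 1 and 2. The lower bounds concern Poisson data and an average over the bin radius, so they leave room for a design tuned to a single bin. They do not apply to integration points chosen after seeing the data. The upper bounds use the product form (2), and we make no claim for sharp cuts on the angle between two sides. Finally, the window and the bins are fixed as $\lambda\to\infty$, so the gain should be expected only once the spacing $h$ is below the bin width.

## 4. Summary

We have determined, up to a logarithm, the number of auxiliary points with which $\hat w_N$ reaches its ideal Poisson variance. It is $n^{d/(d+1)}$ at every order $N$. The necessity follows from the irregularity of any finite point set with respect to balls. The sufficiency rests on splitting a bin over spanning trees, after which $N$ non-resonant lattices control all the mixed terms at once. Independent copies of a stationary process cannot avoid these resonances, and their best threshold is exactly $n^{2d/(2d+1)}$.

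## References

[1] Beck, J. (1987). Irregularities of distribution I. *Acta Math.* 159, 1–49.

[2] Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I, 2nd edn. Springer.

[3] Dávila-Kurbán, F., Sánchez, A. G., Lares, M. and Ruiz, A. N. (2021). Improved two-point correlation function estimates using glass-like distributions as a reference sample. arXiv:2011.05747.

[4] Keihänen, E. et al. (2019). Estimating the galaxy two-point correlation function using a split random catalog. *A&A* 631, A73.

[5] Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math.* 19, 1–26.

[6] Kerscher, M. (2022). Improving the accuracy of estimators for the two-point correlation function. *A&A* 666, A181.

[7] Krieg, D. and Novak, E. (2017). A universal algorithm for multivariate integration. *Found. Comput. Math.* 17, 895–916.

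[8] Landy, S. D. and Szalay, A. S. (1993). Bias and variance of angular correlation functions. *ApJ* 412, 64.

[9] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[10] Lee, A. J. (1990). *U-Statistics: Theory and Practice*. Marcel Dekker.

[11] Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

[12] Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

[13] Rivasseau, V. (1991). *From Perturbative to Constructive Renormalization*. Princeton University Press.

[14] Schulz, S. (2023). Glass-like random catalogues for two-point estimates on the light cone. arXiv:2304.02040.

[15] Slepian, Z. and Eisenstein, D. J. (2015). Computing the three-point correlation function of galaxies in $O(N^2)$ time. *MNRAS* 454, 4142.

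[16] Szapudi, I. and Szalay, A. S. (1998). A new class of estimators for the $N$-point correlations. *ApJ* 494, L41.

[17] Szapudi, I. and Szalay, A. S. (1999). The variance of a new class of $N$-point correlation estimators in Poisson and binomial point processes. arXiv:astro-ph/9903132.

[18] Ullrich, M. (2017). A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.* 55, 1188–1200.
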